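\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Giv}{Giv}
\newcommand{\m}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\h}{\mathfrak{h}}

\begin{document}

\title{Almost sure global convergence of the damped Newton method\\ on tori and matrix manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The damped Newton method for finding a singularity of a vector field can stall where the covariant derivative is singular. We prove that this failure has probability zero on the flat torus with the exponential map. The same holds on spheres, Stiefel manifolds, Grassmannians, rotation groups and their products with the Givens retraction. For almost every polynomial vector field of degree at least three and almost every initial point, Armijo backtracking with an arbitrarily small random variation of the reduction factor drives the norm of the field to its global minimum, almost surely. Hence the method converges quadratically to a singularity whenever one exists. No restart is used, and no nonsingularity, monotonicity or topological hypothesis is made. For the usual retractions on spheres and Stiefel manifolds the conclusion fails on open sets.
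\end{abstract}
\vspace{0.4cm}

\noindent
{\bf Keywords:} Damped Newton Method $\cdot$ Global Convergence $\cdot$ Givens Retraction $\cdot$ Equidistribution.
\vspace{0.3cm}

\noindent
{\bf AMS Subject Classification:} 65H10, 49M15, 65K05, 90C30.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Equations whose unknowns are angles, rotations, orthonormal frames or subspaces ask for a singularity, that is, a zero, of a vector field $X$ on a compact Riemannian manifold. Newton's method extends to this setting through a retraction, and it converges quadratically near a singularity at which the covariant derivative $\nabla X$ is invertible \cite{AMS,Adler}. Far from a solution the step is damped by a line search on the merit function $\varphi=\frac12\|X\|^2$. This was done with the exponential map in \cite{BFFY} and with a general retraction by Bortoloti, Fernandes and Ferreira \cite{BFF}. See \cite{WS} for an affine covariant damping.

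These methods are called globally convergent, but they need not solve the equation. The analysis in \cite{BFF} yields a singularity when $\nabla X$ is invertible at an accumulation point. Without that hypothesis, and with a steepest descent safeguard, it yields a critical point of $\varphi$, which may be a spurious local minimizer. Without the safeguard the iterates can converge to a point that is not even critical. This was discovered by Powell \cite{Powell} and studied by Byrd, Marazzi and Nocedal \cite{BMN}; see also \cite{Kratzer}. The experiments in \cite{BFF} indicate that robustness depends on the retraction, although the convergence theory there is the same for all retractions.

Theorems that do guarantee a solution use additional structure. One may assume that the derivative is uniformly regular \cite{PT}. One may impose conditions on a boundary or at infinity and follow the Newton path through the singular set, giving up monotone decrease \cite{Smale,HS}. For one complex polynomial, Sumi \cite{Sumi} proved that random complex step sizes give almost sure convergence to a root. We know of no result of this kind for a real system with spurious local minimizers, where the only assumption is that a solution exists.

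Our main contribution is such a result. We keep the Newton direction, the merit function and the Armijo test. The reduction factor in the backtracking is drawn at random from an interval, for instance $[0.49,0.51]$. This stays within the classical scheme, which allows any factor in a fixed interval \cite[Section 6.3]{DS}. On the torus we use the ordinary update $x+\alpha v$. On spheres, Stiefel manifolds and related manifolds we use the retraction by Givens rotations. Theorem~\ref{th:main} states that, for almost every polynomial field and almost every initial point, $\|X(p_k)\|$ tends almost surely to the \emph{global} minimum of $\|X\|$. It also holds within the class of gradient fields. In particular, the damped Newton method solves almost every solvable system of trigonometric polynomial equations of degree at least three. Proposition~\ref{pr:fail} shows that the conclusion is false for the retractions on spheres and on tall Stiefel manifolds used in \cite{BFF}. Thus the choice of retraction decides whether the method converges globally.

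The reason is that the Newton direction becomes very long when the method stalls. The first trial points then lie far along a quasi-periodic curve, and they sample its closure. Searching along dense curves is an old device in global optimization \cite{SS}, and the use of random steps to destroy spurious attractors is as in \cite{Sumi}. The difficulty here is that the method chooses the curve. Its frequencies may be resonant, and then the curve is not dense. We show that generically this can block the method only at countably many points, which we call traps, and that the iterates converge to a trap with probability zero.

Section~\ref{sec:basic} contains the notation and two tools from harmonic analysis. Section~\ref{sec:traps} describes the traps of a generic field. Section~\ref{sec:global} presents the algorithm and proves the main result. Section~\ref{sec:examples} examines the hypotheses through examples, and Section~\ref{sec:conclusions} lists what remains open.

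%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:basic}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\m$ be a compact connected Riemannian manifold of dimension $n\ge1$ with Levi-Civita connection $\nabla$. A \emph{retraction} is a smooth map $R:T\m\to\m$ with $R_p(0)=p$ and $R_p'(0)=I$. For a smooth vector field $X$ put
$$
\varphi=\tfrac12\|X\|^2,\qquad J=\det\nabla X,\qquad V=-\adj(\nabla X)X,\qquad \Sigma=\{J=0\},
$$
where $\adj$ is the adjugate. The field $V$ is smooth on all of $\m$, and
\begin{equation}\label{eq:V}
\nabla X\,V=-JX,\qquad d\varphi(V)=-2J\varphi .
\end{equation}
Outside $\Sigma$ the \emph{Newton direction} is $v=V/J$. We fix $\sigma\in(0,1/2)$ throughout.

We now describe the manifolds of the main result. Let $G=SO(N_1)\times\dots\times SO(N_q)$ act on a Euclidean space by an orthogonal representation. Until the end of Section~\ref{sec:global}, \emph{$\m$ is an orbit of $G$ with the induced metric, and no nonzero element of the Lie algebra of $G$ vanishes on all of $\m$}. Such an orbit is an analytic and semialgebraic submanifold. Spheres, connected Stiefel manifolds, rotation groups, Grassmannians (as sets of projectors) and their products are examples.

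Let $E_1,\dots,E_d$ be the generators of the rotations in the coordinate planes $(i,j)$, $i<j$, listed lexicographically in each factor of $G$. With $\T^d=\R^d/2\pi\Z^d$, define
$$
\Giv:\T^d\to G,\qquad \Giv(\theta)=\exp(\theta_1E_1)\cdots\exp(\theta_dE_d).
$$
This map is onto. Indeed, in $SO(N)$ the rotations in the planes $(1,2),\dots,(1,N)$ produce any first column, and one concludes by induction. Let $D_p:\R^d\to T_p\m$ be the surjection $D_p\theta=\sum_i\theta_iE_ip$, and let $L_p=D_p^*(D_pD_p^*)^{-1}$ be its right inverse.

\begin{definition}
The \emph{Givens retraction} on $\m$ is $R_pw=\Giv(L_pw)\,p$.
\end{definition}

On $SO(N)$ this is the retraction by Givens rotations of \cite[Section 4.1]{AMS}, up to transposition. On a sphere, $L_pw$ consists of the entries of $wp^T-pw^T$ on one side of the diagonal. On the torus $\T^n$, a product of unit circles, $R_pw=p+w$ is the exponential map. For $m\in\Z^d\setminus\{0\}$, the form $\langle m,L_p\,\cdot\,\rangle$ vanishes exactly when $D_pm=0$. By our assumption on $\m$ and analyticity,
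\begin{equation}\label{eq:thin}
\dim\{p\in\m:\ \langle m,L_p\,\cdot\,\rangle=0\}<n .
\end{equation}

The first lemma is a form of Weyl's equidistribution theorem for long segments.

\begin{lemma}\label{le:weyl}
Every sequence $\{\omega_k\}\subset\R^d$ has a subsequence for which there are a subtorus $H\subset\T^d$, with Lie algebra $\h$, and a vector $\xi\in\h^\perp$ such that the projection of $\omega_k$ on $\h^\perp$ tends to $\xi$ and
$$
\int_0^1f(t,t\omega_k)\,dt\longrightarrow\int_0^1\!\!\int_Hf(t,t\xi+h)\,dh\,dt
$$
for every continuous $f$ on $[0,1]\times\T^d$. Here $dh$ is the Haar probability measure.
\end{lemma}
\begin{proof}
By a diagonal argument we may assume that for each $m\in\Z^d$ the sequence $\langle m,\omega_k\rangle$ either converges or tends to infinity in modulus. Let $\h^\perp$ be the real span of the vectors of the first kind. It is a rational subspace, so $\h$ is the Lie algebra of a subtorus. The projection of $\omega_k$ on $\h^\perp$ converges. It suffices to test $f(t,\theta)=g(t)\exp(\mathrm{i}\langle m,\theta\rangle)$. For $m\in\h^\perp$ the integrands converge uniformly. Otherwise the right side is zero, and the left side tends to zero by the Riemann--Lebesgue lemma.
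\end{proof}

A vector field is \emph{polynomial} if it is the tangential part of a polynomial map of the ambient space. On $\T^n$ these are the fields whose components are trigonometric polynomials. We write $|\cdot|$ also for Lebesgue measure.

\begin{lemma}\label{le:nazarov}
Let $X$ be polynomial. There are $C$ and $K\ge1$ such that, for all $w\in T_p\m$, all bounded intervals $I$ and all measurable $I'\subset I$ with $|I'|>0$,
$$
\sup_{t\in I}|J(R_p(tw))|\le\left(C|I|/|I'|\right)^K\sup_{t\in I'}|J(R_p(tw))| .
$$
\end{lemma}
\begin{proof}
Let $X$ be the tangential part of $F$. For $g\in G$, the number $J(gp)$ is the determinant at $p$ of the covariant derivative of the tangential part of $x\mapsto g^TF(gx)$. So it is a polynomial of bounded degree in the entries of the matrix by which $g$ acts. Hence $J(\Giv(\theta)p)$ is a trigonometric polynomial in $\theta$ with at most $K$ terms, where $K$ does not depend on $p$. Thus $J(R_p(tw))=\sum_{j\le K}c_j\exp(\mathrm{i}\lambda_jt)$ with real $\lambda_j$. For such sums the inequality, with exponent $K-1$ and an absolute constant, is the Tur\'an--Nazarov inequality \cite{Nazarov}.
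\end{proof}

The problem we consider is to find $p\in\m$ with $X(p)=0$ or, if there is no such point, to minimize $\|X\|$ over $\m$.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Traps of Newton method}\label{sec:traps}
%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we single out the points at which long steps are of no use, and we describe them for a generic field.

\begin{definition}
A point $p$ is a \emph{trap} if $\varphi(p)>\min\varphi$ and there is a nonzero $e\in\ker\nabla X(p)$ such that $\varphi(R_p(te))\ge\varphi(p)$ for all $t\in\R$.
\end{definition}

Let $p\in\Sigma$. Then $V(p)\neq0$ exactly when $\nabla X(p)$ has rank $n-1$ and $X(p)$ is not in its range. In that case $e=V(p)$ spans the kernel, and we put
$$
A=-dJ(e),\qquad Q=\frac{d^2}{dt^2}\Big|_{t=0}\varphi(R_p(te)),\qquad b=\frac{\nabla}{dt}\frac{d}{dt}\Big|_{t=0}R_p(te)-\nabla_eV .
$$
So $b$ is the difference between the accelerations of the search curve and of the integral curve of $V$. For $m\in\Z^d$ let $g_m$ be the function $p\mapsto\langle m,L_pV(p)\rangle$. Its zeros are the points where the search curve has the resonance $m$.

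\begin{definition}
A trap $p$ is \emph{nondegenerate} if $e=V(p)\ne0$ and
\begin{itemize}
\item[{\rm(N1)}] $A\neq0$, $Q\ne0$ and $(1-\sigma)\|X(p)\|^2A\neq Q$;
\item[{\rm(N2)}] $dg_m(b)\,dJ(e)\neq dg_m(e)\,dJ(b)$ for every $m\in\Z^d\setminus\{0\}$ with $g_m(p)=0$.
\end{itemize}
\end{definition}

\begin{definition}
A finite-dimensional space $\mathcal P$ of polynomial fields is \emph{rich} if its elements realize all $2$-jets at any point and all pairs of $1$-jets at any two distinct points. A space of polynomial gradient fields is also called rich if it realizes all such jets of gradient fields. We refer to this as the \emph{gradient case}.
\end{definition}

By Hermite interpolation the following spaces are rich: the tangential parts of polynomial maps of degree at most $D\ge3$; on $\T^n$, the trigonometric polynomial maps of degree at most $D\ge3$; and the gradients of polynomials of degree at most $D\ge5$.

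\begin{proposition}\label{pr:generic}
Let $\mathcal P$ be rich and let $Y$ be a smooth field, a gradient in the gradient case. For almost every $P\in\mathcal P$, the field $X=Y+P$ has the following properties.
\begin{itemize}
\item[{\rm(i)}] It has at most countably many traps, they are nondegenerate, and $\varphi$ takes distinct values at them.
\item[{\rm(ii)}] $\nabla X$ is invertible at every singularity.
\item[{\rm(iii)}] $\Sigma$ has measure zero. For $\alpha=1$ and for almost every $\alpha\in(0,1)$, the map $N_\alpha(p)=R_p(\alpha v(p))$ has an invertible differential almost everywhere.
\end{itemize}
\end{pro�osition}
\begin{proof}
We work in the bundle of $2$-jets of fields, or of gradient fields in the gradient case. The sets of jets used for (i) are semialgebraic. So they are finite unions of submanifolds, and their dimensions can be counted fiber by fiber. The map sending $(P,p)$ to the jet of $Y+P$ at $p$ is a submersion. By the transversality theorem \cite[Section 2.3]{GP}, for almost every $P$ the jet of $X$ is transversal to any prescribed countable family of submanifolds. It then avoids those of codimension greater than $n$, and it meets those of codimension $n$ at countably many points. Transversality to $\{X(p)=0\}$ gives (ii).

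Let $p$ be a trap with kernel vector $e$, and let $H$ be the closure of the line $\R L_pe$ in $\T^d$. Then $\varphi(\Giv(h)p)\ge\varphi(p)$ for $h\in H$. Since $\Giv$ is onto and $\varphi(p)>\min\varphi$, the Lie algebra $\h$ of $H$ is a proper rational subspace. Moreover $d\varphi\circ D_p$ vanishes on $\h$. Put $F_p=L_p^{-1}\h$. As $D_pL_p=I$, the jet of $X$ at $p$ lies in the set $\mathcal S_\h$ defined by
\begin{equation}\label{eq:S}
X(p)\ne0,\qquad \nabla X(p)e=0\ \text{ for some }e\in F_p\setminus\{0\},\qquad \langle X(p),\nabla X(p)w\rangle=0\ \text{ for }w\in F_p .
\end{equation}
There are countably many $\h$. We show that $\mathcal S_\h$ has codimension at least $n$, and that its part violating any one nondegeneracy condition has codimension greater than $n$.

Let $l=\dim F_p$. If $l=n$, the last condition in \eqref{eq:S} gives $n$ independent equations, and $p$ lies in a set of the form \eqref{eq:thin}. This part has codimension greater than $n$. Let $1\le l<n$. The jets with $e$ parallel to $X(p)$ have codimension at least $(n-l)+n>n$. For any other fixed pair $(X(p),\R e)$, \eqref{eq:S} imposes $n+l-1$ independent linear equations on $\nabla X(p)$. This is also true among symmetric maps: a symmetric map that kills $e$ can send $X(p)$ to any vector of $e^\perp$. The line $\R e$ has $l-1$ parameters. Hence the codimension is at least $n$, and any further nontrivial polynomial condition raises this count by one.

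We may therefore discard the pairs with $\langle X(p),e\rangle=0$. For the other pairs there is a symmetric map with kernel $\R e$ that sends $X(p)$ to a nonzero vector of $F_p^\perp$, namely a multiple of a reflection on $e^\perp$. It satisfies \eqref{eq:S}, and its range does not contain $X(p)$. So $V(p)=0$ is a nontrivial condition.

Now fix a $1$-jet in $\mathcal S_\h$ with $e=V(p)\ne0$, and put $Sw=(\nabla_w\nabla X)e$. By changing the second-order part of the jet we can add any linear map to $S$, or any symmetric map in the gradient case. Let $\ell$ be the linear form that vanishes on the range of $\nabla X(p)$ and has $\ell(X(p))=-1$. Differentiating \eqref{eq:V} gives
\begin{equation}\label{eq:dV}
Sw+\nabla X(p)\nabla_wV=-dJ(w)X(p),\qquad\text{hence}\qquad dJ(w)=\ell(Sw).
\end{equation}
Also, $Q-\langle X(p),Se\rangle$ depends only on the $1$-jet. Adding $X(p)$ to $Se$ adds $1$ to $A$ and $\|X(p)\|^2$ to $Q$. Since $\sigma>0$, each equality excluded by (N1) is a nontrivial condition.

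Let $g_m(p)=0$ with $m\ne0$. By \eqref{eq:thin} we may assume that $\lambda=\langle m,L_p\,\cdot\,\rangle$ is nonzero. We have $\lambda(e)=0$, so $n\ge2$. By \eqref{eq:dV}, $Sw$ determines $\nabla_wV$ modulo $e$, and hence it determines $dg_m(w)$. Adding a vector in the range of $\nabla X(p)$ to $Sw$ leaves $dJ(w)$ fixed and changes $\nabla_wV$ arbitrarily modulo $e$. So we can choose $Se$ such that $A\ne0$ and the component $b_0$ of $b$ orthogonal to $e$ is nonzero. Condition (N2) is unchanged when $b$ is replaced by $b_0$. Keeping $Se$ fixed, we can add any vector of the range to $Sb_0$; in the gradient case this is possible because the range is $e^\perp$. This changes $dg_m(b_0)$ arbitrarily and fixes the other three factors in (N2). So the failure of (N2) for $m$ is a nontrivial condition.

The conditions \eqref{eq:S} involve only $1$-jets and are invariant under scaling. Thus the pairs in $\mathcal S_\h\times\mathcal S_{\h'}$ over distinct points, with equal values of $\|X\|$, have codimension greater than $2n$. Transversality for pairs of $1$-jets completes the proof of (i).

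For (iii), fix $p$ and $\alpha$. Almost every $1$-jet has $J\neq0$, $v\ne0$ and $R_p'(\alpha v)$ invertible, because $R_p$ is analytic. We have $\nabla_wv=-w-\nabla X^{-1}(\nabla_w\nabla X)v$, and we can add any multiple $cI$ to the map $w\mapsto(\nabla_w\nabla X)v$. The determinant of $dN_\alpha(p)$ is then a polynomial of degree exactly $n$ in $c$. So it is nonzero for almost every $2$-jet, and hence for almost every $P$. Fubini's theorem gives (iii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Globalization of Newton method}\label{sec:global}
%%%%%%%%%%%%%%%%%%%%%%%%%%
We state the algorithm, show that it can fail only at traps, and then study it near a trap.

\subsection{Damped Newton method}

\hrule
\begin{algorithm}\label{al:dn}
{\bf Damped Newton method with random backtracking}
\vspace{0.1cm}
\hrule
\begin{description}
\item[Step 0.] Fix $0<\beta_1<\beta_2<1$ and $p_0\in\m$. Let $k=0$.
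\item[Step 1.] If $\nabla X(p_k)$ is singular, stop. Otherwise let $v_k=-\nabla X(p_k)^{-1}X(p_k)$.
\item[Step 2.] Generate trial steps $a_0=1$ and $a_j=\rho_ja_{j-1}$, with new independent factors $\rho_j$ uniform on $[\beta_1,\beta_2]$. Let $\alpha_k$ be the first trial step $a$ such that
\begin{equation}\label{eq:armijo}
\varphi(R_{p_k}(av_k))\le(1-2\sigma a)\,\varphi(p_k).
\end{equation}
\item[Step 3.] Let $p_{k+1}=R_{p_k}(\alpha_kv_k)$, increase $k$ by one, and return to {\bf Step 1}.
\end{description}
\hrule
\end{algorithm}
\vspace{0.3cm}

Since $d\varphi(v)=-2\varphi$, \eqref{eq:armijo} is the Armijo condition. With $\beta_1=\beta_2=1/2$ this would be Algorithm~2 of \cite{BFF}. That algorithm has a fallback for iterates lying exactly in $\Sigma$, an event that will turn out to be negligible.

We call $a\in[0,1]$ \emph{acceptable} at $p_k$ if it satisfies \eqref{eq:armijo}. For $j\ge1$ the variable $a_j$ has a density that is positive on $(\beta_1^j,\beta_2^j)$. These intervals cover $(0,t_*)$ for some $t_*\in(0,1)$.

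\begin{lemma}\label{le:long}
If $\{p_k\}$ is infinite and $\lim\varphi(p_k)>0$, then $\alpha_k\to0$ and $\|v_k\|\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:armijo}, $\sum\alpha_k<\infty$. By compactness, $\varphi(R_pw)\le\varphi(p)+d\varphi(w)+C\|w\|^2$ for $\|w\|\le1$. So every $a\le\min\{1,\ 1/\|v_k\|,\ \varphi(p_k)/(C\|v_k\|^2)\}$ is acceptable, and $\alpha_k$ is at least $\beta_1$ times this minimum.
\end{proof}

The next result needs no genericity.

\begin{proposition}\label{pr:limit}
Let $X$ be smooth and $p_0\in\m$. Almost surely, if $\{p_k\}$ is infinite and $\lim\varphi(p_k)>\min\varphi$, then every accumulation point is a trap, and there is an integer $N$ such that, for all large $k$,
\begin{equation}\label{eq:res}
\min\left\{|\langle m,L_{p_k}v_k\rangle|:\ m\in\Z^d,\ 0<\|m\|\le N\right\}\le N .
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar\varphi=\lim\varphi(p_k)>\min\varphi$, and let $\mathcal A_k$ be the set of acceptable steps at $p_k$. Fix $j\ge1$. If the $j$th trial step of iteration $k$ lies in $\mathcal A_k$, then $\alpha_k\ge\beta_1^j$. By Lemma~\ref{le:long} this happens for only finitely many $k$. By L\'evy's conditional Borel--Cantelli lemma \cite[12.15]{Williams}, almost surely the conditional probabilities of these events, given the past, then have a finite sum. Using all $j$, we obtain
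\begin{equation}\label{eq:small}
|\mathcal A_k\cap(0,t_*)|\to0 .
\end{equation}

The rest is deterministic. Any subsequence has a further subsequence along which $p_k\to\bar p$, $v_k/\|v_k\|\to e$, and Lemma~\ref{le:weyl} holds for $\omega_k=L_{p_k}v_k$. Consider
$$
f_k(t,\theta)=(t_*-t)_+\left[(1-2\sigma t)\varphi(p_k)-\varphi(\Giv(\theta)p_k)\right]_+ .
$$
These functions converge uniformly, and $\int_0^1f_k(t,t\omega_k)\,dt\to0$ by \eqref{eq:small}. By Lemma~\ref{le:weyl} and continuity, $\varphi(\Giv(t\xi+h)\bar p)\ge(1-2\sigma t)\bar\varphi$ for $0\le t\le t_*$ and $h\in H$. In particular,
$$
\varphi(\Giv(h)\bar p)\ge\varphi(\bar p),\qquad h\in H.
$$
Since $\|v_k\|\to\infty$, we have $\nabla X(\bar p)e=0$. The projection of $\omega_k$ on $\h^\perp$ is bounded, so $L_{\bar p}e\in\h$. Therefore $\bar p$ is a trap.

Finally, $H\ne\T^d$, because $\Giv$ is onto. So $\langle m,\omega_k\rangle$ is bounded along the subsequence for some $m\in\Z^d\setminus\{0\}$. If \eqref{eq:res} failed infinitely often for every $N$, there would be a subsequence along which $|\langle m,\omega_k\rangle|\to\infty$ for every $m\neq0$. This is a contradiction.
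\end{proof}

\subsection{The method near a trap}

In this subsection $\bar p$ is a nondegenerate trap, $e=V(\bar p)$, and $B$ is the open ball of radius $\varepsilon$ about $\bar p$. We take $\varepsilon$ sufficiently small, and in particular $|J|\le1/2$ on $B$. The positive constants $c,C$ do not depend on $\varepsilon$, and $o(1)$ tends to zero uniformly with $\varepsilon$. Since $\bar p$ is a trap, (N1) gives $Q>0$. Put
$$
\bar\tau=4(1-\sigma)\varphi(\bar p)/Q,\qquad W=A\bar\tau .
$$
By (N1), $W\ne0$ and $W\neq2$. Fix $r>0$ such that, for $p$ near $\bar p$ and $|t|\le r$,
\begin{equation}\label{eq:r}
\frac{d^2}{dt^2}\varphi(R_p(tV(p)))\ge\frac Q2,\qquad \left|\frac{d}{dt}J(R_p(tV(p)))\right|\ge\frac{|A|}2 .
\end{equation}

Let $p\in B\setminus\Sigma$ and $s=J(p)$. A step $a$ leads to $R_p(tV(p))$ with $t=a/s$. We call it \emph{long} if $a>r|s|$. The difference between the two sides of \eqref{eq:armijo} is a convex function of $t\in[-r,r]$. It vanishes at $0$, where by \eqref{eq:V} its derivative is $-2(1-\sigma)\varphi(p)s$. Hence a step that is not long is acceptable exactly when $a\le\tau(p)s^2$, where $\tau(p)=\bar\tau+o(1)$.

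The \emph{short step} at $p$ is the first trial step that is at most $\tau(p)s^2$. We write it as $ws^2$, so that $\beta_1\tau(p)<w\le\tau(p)$. The algorithm takes either a long step or the short step. The short step leads to $p_+=R_p(wsV(p))$, and $s_+=J(p_+)$ satisfies
\begin{equation}\label{eq:s}
s_+=s\,(1-Aw+o(1)).
\end{equation}

\begin{lemma}\label{le:w}
The variable $w$ has the following properties.
\begin{itemize}
\item[{\rm(i)}] Its density is at most $C$, and $\Prob(|s_+/s|\le x)\le Cx$ for all $x>0$.
\item[{\rm(ii)}] If $I\subset(\beta_2\bar\tau,\bar\tau)$ is a compact interval of positive length, then $\Prob(w\in I)\ge c_I>0$ for $p$ near $\bar p$.
\item[{\rm(iii)}] As $p\to\bar p$, its law converges to a law with a density.
\end{itemize}
\end{lemma}
\begin{proof}
Given $a_{j-1}$, the density of $a_j$ is at most $C/a_{j-1}$. The short step can be $a_j$ only if $\tau(p)s^2<a_{j-1}\le\tau(p)s^2/\beta_1$, and this holds for a bounded number of indices. This bounds the density of $w$. By \eqref{eq:r}, $s_+/s$ is a monotone function of $w$ with derivative at least $|A|/2$ in modulus. This proves (i).

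A trial step in $s^2I$ is the short step, because its predecessor exceeds $\tau(p)s^2$. Let $a'$ be the first trial step below $2\bar\tau s^2/(\beta_1t_*)$. Then $s^2I/a'$ lies in a fixed compact subset of $(0,t_*)$, and its length is bounded below. The later trial steps divided by $a'$ form an independent copy of $a_1,a_2,\dots$. This proves (ii).

Finally, $\log(\tau(p)/w)$ is the overshoot of the random walk $-\log a_j$ over the level $-\log(\tau(p)s^2)$, which tends to infinity. The increments are positive and bounded and have a density. By the renewal theorem \cite[Chapter XI]{Feller}, the overshoot converges in law and the limit has a density.
\end{proof}

The \emph{short chain} $q_0,q_1,\dots$ starts in $B\setminus\Sigma$, always takes the short step, and is killed when it leaves $B$. Put $s_k=J(q_k)$. By Lemma~\ref{le:w}(i), almost surely $s_k\neq0$. Sums, infima and hitting times below refer to the times before killing.

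\begin{lemma}\label{le:green}
There are arbitrarily small $\gamma>0$ for which the following holds when $\varepsilon$ is small. If $x>0$ and $\nu$ is the first time that $|s_k|>x$, then $\E\sum_{k<\nu}|s_k|^\gamma\le Cx^\gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:s} and Lemma~\ref{le:w}(iii), $\E|s_+/s|^\gamma=M(\gamma)+o(1)$, where $M(\gamma)$ is the mean of $|1-Aw|^\gamma$ under the limit law. The function $M$ is strictly convex and $M(0)=1$. So $M(\gamma)\ne1$ for all $\gamma>0$ with at most one exception. For such $\gamma$, the conditional mean of $|s_{k+1}|^\gamma-|s_k|^\gamma$ has a fixed sign and modulus at least $c|s_k|^\gamma$. We may assume $\nu>0$. Sum these increments up to the least of $\nu$, the killing time and a fixed integer. The sum telescopes and has modulus at most $Cx^\gamma$, because $|s_+|\le C|s|$. Take expectations and let the integer tend to infinity.
\end{proof}

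Let $m\ne0$ and $g_m(\bar p)=0$. Since $A\ne0$, $\Sigma$ is a hypersurface transversal to $V$ near $\bar p$. Let $y$ be the smooth function that equals $g_m$ on $\Sigma$ and is constant along the integral curves of $V$. Then
\begin{equation}\label{eq:yg}
|y-g_m|\le C|J|\ \text{ on }B,\qquad dy=dg_m-\frac{dg_m(e)}{dJ(e)}\,dJ\ \text{ at }\bar p .
\end{equation}
By (N2), $\kappa=dy(b)/2$ is nonzero. Replacing $m$ by $-m$ if necessary, we assume $\kappa>0$. Comparing the search curve with the integral curve of $V$ to second order gives
\begin{equation}\label{eq:y}
y(p_+)=y(p)+(\kappa+o(1))\,w^2s^2 .
\end{equation}
Thus each short step increases $y$ by an amount between $cs^2$ and $Cs^2$. To approach the resonance, these random increments would have to add up to exactly $-y(q_0)$. The next lemma says that this is unlikely.

\begin{lemma}\label{le:miss}
Put $y_k=y(q_k)$ and $Z_k=|y_k|+s_k^2$. For all sufficiently small $\eta>0$,
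$$
\Prob\left(Z_k\le xZ_0\text{ for some }k\right)\le Cx^\eta,\qquad x>0 .
$$
\end{lemma}
\begin{proof}
We first find $\lambda,\pi\in(0,1)$ such that, from every initial point,
\begin{equation}\label{eq:miss}
\Prob\left(Z_k>\lambda Z_0\text{ for all }k\right)\ge\pi .
\end{equation}
Killing can only help this event.

Suppose that $0<W<2$. By \eqref{eq:s}, $|s_+|\le(1-c)|s|$. So the total increase of $y$ after time $k$ is at most $C_1s_k^2$. Put $u_k=y_k/s_k^2$. If $|u_k|\ge2C_1$, then $|y_j|\ge|y_k|/2\ge cZ_k$ for all $j\ge k$. We may therefore assume $|u_0|<2C_1$. Choose distinct $w_1,w_2\in(\beta_2\bar\tau,\bar\tau)$ with $Aw_i\ne1$. The affine maps
$$
u\mapsto\frac{u+\kappa w_i^2}{(1-Aw_i)^2},\qquad i=1,2,
$$
are expanding, and their fixed points $-\kappa w_i/(A(2-Aw_i))$ are distinct. So there is $j_0$ such that every $u\in[-2C_1,2C_1]$ is sent outside $[-3C_1,3C_1]$ by the $j_0$th iterate of one of them. Choose $i$ accordingly for $u_0$. By Lemma~\ref{le:w}(ii), with probability at least $c$ the first $j_0$ values of $w$ lie in a fixed small interval about $w_i$. Then \eqref{eq:s} and \eqref{eq:y} give $|u_{j_0}|\ge2C_1$ and $s_k^2\ge cZ_0$ for $k\le j_0$. This proves \eqref{eq:miss}.

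Suppose that $W<0$ or $W>2$. There is a compact interval $I\subset(\beta_2\bar\tau,\bar\tau)$ of positive length such that $w\in I$ implies $|s_+|\ge|s|$. Let $\delta\in(0,1/4)$, and let $\nu$ be the first time that $s_k^2>\delta Z_0$. Lemma~\ref{le:green}, with a fixed $\gamma\le2$, gives $\E\sum_{k<\nu}s_k^2\le C\delta Z_0$. Fix $\delta$ so small that, with probability at least $1/2$, $y$ increases by at most $Z_0/2$ up to time $\nu$. If $\nu>0$, then $|y_0|\ge3Z_0/4$. So on this event $Z_k\ge Z_0/4$ for $k\le\nu$. If $\nu$ is finite, then with conditional probability at least $c_I^{j_0}$ the next $j_0$ values of $w$ lie in $I$. During these steps $s_k^2>\delta Z_0$, and $y$ increases by at least $cj_0\delta Z_0$. For a fixed large $j_0$ we get $y_k\ge Z_0$ from then on. Again \eqref{eq:miss} follows.

Now let $\nu_1$ be the first time that $Z_k\le\lambda Z_0$. We claim that
\begin{equation}\label{eq:over}
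\Prob\left(\nu_1<\infty,\ Z_{\nu_1}\le xZ_0\right)\le C\sqrt x .
\end{equation}
We may assume $x\le\lambda/2$. Since $Z_k\le|y_{k+1}|+Cs_k^2$, the event requires $s_k^2\ge cZ_0$ at $k=\nu_1-1$. Each step with $s_k^2\ge cZ_0$ increases $y$ by a fixed fraction of $Z_0$, while $y_0\ge-Z_0$ and $y_{\nu_1}\le Z_0$. So $\nu_1-1$ is among the first $C$ such steps. At each of them, Lemma~\ref{le:w}(i) bounds the conditional probability of $s_{k+1}^2\le xZ_0$ by $C\sqrt x$. This proves \eqref{eq:over}.

By \eqref{eq:over}, $\E[(Z_0/Z_{\nu_1})^{1/4};\nu_1<\infty]\le C$. H\"older's inequality and \eqref{eq:miss} give
$$
\E\left[(Z_0/Z_{\nu_1})^\eta;\ \nu_1<\infty\right]\le C^{4\eta}(1-\pi)^{1-4\eta}\le1
$$
for small $\eta$. Let $\nu_0=0$, and let $\nu_{i+1}$ be the first time after $\nu_i$ that $Z_k\le\lambda Z_{\nu_i}$. By the strong Markov property, $(Z_0/Z_{\nu_i})^\eta\,\mathbf 1_{\{\nu_i<\infty\}}$ is a nonnegative supermartingale. If $Z_k\le xZ_0$ for some $k$, then $Z_{\nu_i}\le xZ_0/\lambda$ for some $i$. The maximal inequality bounds the probability of this by $(x/\lambda)^\eta$.
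\end{proof}

A long step can return to $B$ and undo the effect of the short steps. We need to know that it rarely lands very close to $\Sigma$.

\begin{lemma}\label{le:land}
Assume that $X$ is polynomial or that $\m=\T^n$. There is $\mu>0$ with the following property. For $p\in B\setminus\Sigma$, the trial points $x_j=R_p(a_jv(p))$ satisfy
$$
\E\sum_{j\ge1}|J(x_j)|^{-\mu}\,\mathbf 1_{\{a_j\text{ long},\ x_j\in B\}}\le C\log\frac1{|J(p)|}.
$$
\end{lemma}
\begin{proof}
We claim that there is $K\ge1$ such that, for $T\ge r$, $x>0$ and either sign, the curve $z(t)=R_p(\pm tV(p))$ satisfies
\begin{equation}\label{eq:sublevel}
\left|\{t\in[0,T]:\ z(t)\in B,\ |J(z(t))|\le x\}\right|\le CTx^{1/K}.
\end{equation}
By \eqref{eq:r}, $\sup_{[0,T]}|J\circ z|\ge|A|r/4$. So for polynomial $X$ the claim follows from Lemma~\ref{le:nazarov}. On the torus, $z$ has the constant velocity $\pm V(p)$, which is close to $\pm e$. Hence $|(J\circ z)'|\ge|A|/2$ on every interval of a fixed small length on which $z$ meets $B$. This gives the claim with $K=1$.

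Take $\mu=1/(2K)$. If $a_j$ is long, then so is $a_{j-1}$. Given $a_{j-1}=T|J(p)|$ with $T>r$, the variable $a_j/|J(p)|$ has density at most $C/T$ on $[0,T]$. By \eqref{eq:sublevel}, the $j$th term has conditional mean at most $C$. There are at most $C\log(1/|J(p)|)$ long trial steps.
\end{proof}

\begin{proposition}\label{pr:trap}
Assume that $X$ is polynomial or that $\m=\T^n$, and let $\bar p$ be a nondegenerate trap. For every $p_0$, the probability that $\{p_k\}$ is infinite and converges to $\bar p$ is zero.
\end{proposition}
\begin{proof}
For an integer $N$, let $\mathcal N$ be the finite set of $m\in\Z^d$ with $0<\|m\|\le N$ and $g_m(\bar p)=0$. Put
$$
\mathcal W=\{p\in B\setminus\Sigma:\ |g_m(p)|\le N|J(p)|\text{ for some }m\in\mathcal N\}.
$$
We have $\langle m,L_pv(p)\rangle=g_m(p)/J(p)$, and this tends to infinity in modulus at $\bar p$ if $g_m(\bar p)\ne0$. By Proposition~\ref{pr:limit}, a sequence converging to $\bar p$ almost surely stays in $\mathcal W$ from some time on, for some $N$ and every $\varepsilon$. So it suffices to fix $N$ and find $\varepsilon$ such that the algorithm, started at any $p\in\mathcal W$, leaves $\mathcal W$ almost surely.

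Let $\mu$ be given by Lemma~\ref{le:land}. Choose $\eta<\mu/2$ for which Lemma~\ref{le:miss} holds for all $m\in\mathcal N$, and then $\gamma<\eta$ as in Lemma~\ref{le:green}. Start the short chain at $p$, and let $\zeta$ be its exit time from $\mathcal W$. By \eqref{eq:yg}, for each $k<\zeta$ there is $m\in\mathcal N$ whose variable $Z_k$ is at most $C|s_k|$. Since $Z_0\ge s_0^2$ for every $m$, Lemma~\ref{le:miss} gives
$$
\Prob\left(|s_k|\le2^{-i}\text{ for some }k<\zeta\right)\le C2^{-\eta i}|s_0|^{-2\eta}.
$$
By Lemma~\ref{le:green} with $x=1$, the expected number of visits of $|s_k|$ to $(2^{-i-1},2^{-i}]$ is at most $C2^{\gamma i}$ from any initial point. The strong Markov property yields
\begin{equation}\label{eq:cost}
\E\sum_{k<\zeta}\log\frac1{|s_k|}\le C|s_0|^{-2\eta}\sum_{i\ge1}(i+1)2^{(\gamma-\eta)i}\le C|J(p)|^{-2\eta}.
\end{equation}
In particular $\zeta$ is finite almost surely.

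Run the algorithm from $p$ with the same random factors. It agrees with the short chain until the first iteration $\nu$ at which it accepts a long step. So it can remain in $\mathcal W$ forever only on the event $\mathcal E=\{\nu<\zeta,\ p_{\nu+1}\in\mathcal W\}$. For small $\varepsilon$ we have $\inf_B\varphi>(1-2\sigma)\sup_B\varphi$, so on $\mathcal E$ the accepted step is not $a_0=1$. Apply Lemma~\ref{le:land} at each $q_k$ with $k<\zeta$, and use \eqref{eq:cost}:
$$
\E\left[|J(p_{\nu+1})|^{-\mu};\ \mathcal E\right]\le C\,\E\sum_{k<\zeta}\log\frac1{|s_k|}\le C|J(p)|^{-2\eta}\le\tfrac12|J(p)|^{-\mu}.
$$
The last inequality holds for small $\varepsilon$, because $2\eta<\mu$. Now iterate this estimate, and recall that $|J|^{-\mu}\ge1$ on $B$. The probability of taking $i$ long steps without leaving $\mathcal W$ is at most $2^{-i}|J(p)|^{-\mu}$. Staying in $\mathcal W$ forever almost surely requires infinitely many long steps, so it has probability zero.
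\end{proof}

\subsection{Convergence analysis}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\m$ be an orbit as in Section~\ref{sec:basic}, with the Givens retraction, and let $\mathcal P$ be rich. Let $Y$ be a polynomial field or, if $\m=\T^n$, any smooth field. In the gradient case assume that $Y$ is a gradient. Then for Lebesgue almost every $P\in\mathcal P$, and for any $0<\beta_1<\beta_2<1$, Algorithm~\ref{al:dn} applied to $X=Y+P$ has the following properties.
\begin{itemize}
\item[{\rm(i)}] For every $p_0$, almost surely it either stops or satisfies $\displaystyle\lim_{k\to\infty}\|X(p_k)\|=\min_{\m}\|X\|$.
\item[{\rm(ii)}] For almost every $p_0$, almost surely it does not stop.
\item[{\rm(iii)}] If $X$ has a singularity, then for almost every $p_0$, almost surely $\alpha_k=1$ for all large $k$ and $\{p_k\}$ converges quadratically to a singularity.
\end{itemize}
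\end{theorem}
\begin{proof}
Let $X$ satisfy the conclusions of Proposition~\ref{pr:generic}. Suppose that $\{p_k\}$ is infinite and $\lim\varphi(p_k)>\min\varphi$. By Proposition~\ref{pr:limit}, almost surely all its accumulation points are traps. They share one value of $\varphi$, so there is only one, and the sequence converges to it. There are countably many traps, and by Proposition~\ref{pr:trap} each is the limit with probability zero. This proves (i).

Let $p_0$ be uniformly distributed on $\m$. By Proposition~\ref{pr:generic}(iii), preimages of null sets under $N_\alpha$ are null for $\alpha=1$ and for almost every $\alpha$. The trial steps of iteration $k$ are independent of $p_k$, those with $j\ge1$ have densities, and $p_{k+1}$ is one of the points $N_{a_j}(p_k)$. By induction, the law of each $p_k$ is absolutely continuous. Since $\Sigma$ is null, Fubini's theorem gives (ii).

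If $X$ has a singularity, then by (i) and (ii) the sequence accumulates at one. There $\nabla X$ is invertible, by Proposition~\ref{pr:generic}(ii). Near such a point, Taylor's formula gives $\|X(R_pv(p))\|\le C\|X(p)\|^2$. As $\sigma<1/2$, the unit step is accepted. The local quadratic convergence of Newton's method with a retraction \cite[Section 6.3]{AMS} gives (iii).
\end{proof}

We record two special cases. The first concerns the ordinary damped Newton method.

\begin{corollary}
Let $D\ge3$. For almost every map $F:\R^n\to\R^n$ whose components are trigonometric polynomials of degree at most $D$, the following holds. If $F$ has a zero, then from almost every initial point the iteration $x_{k+1}=x_k-\alpha_kF'(x_k)^{-1}F(x_k)$, with $\alpha_k$ as in Algorithm~\ref{al:dn}, converges almost surely to a zero of $F$, at a quadratic rate.
\end{corollary}

\begin{corollary}
Let $\m$ be a product of spheres, connected Stiefel manifolds and rotation groups, and let $D\ge5$. For almost every polynomial $f$ of degree at most $D$ and almost every initial point, Algorithm~\ref{al:dn} with $X=\grad f$ and the Givens retraction converges almost surely to a critical point of $f$, at a quadratic rate.
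\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section $\m$ is any compact connected Riemannian manifold. We examine the roles of the retraction, of genericity and of randomness.

\subsection{The usual retractions on spheres and Stiefel manifolds}

\begin{proposition}\label{pr:fail}
Let $n\ge2$. Suppose that there are nonempty open sets $O\subset T\m$ and $U\subset\m$ such that $R(tw)\notin U$ for all $w\in O$ and $t\in\R$. Then there is a nonempty $C^1$-open set of fields with the following property. Each has a singularity with invertible covariant derivative, and each has a nonempty open set of initial points from which $\|X(p_k)\|$ stays bounded away from zero, for every choice of steps satisfying \eqref{eq:armijo}.
\end{proposition}
\begin{proof}
We may assume that $O$ is invariant under nonzero scaling. Take a unit vector $e\in O$ with base point $\bar p$, and shrink $U$ so that $\bar p\notin\overline U$. Use normal coordinates at $\bar p$ with first axis $e$, and the associated radially parallel frame. Near $\bar p$ let $X=(1+\|x\|^2,x_2,\dots,x_n)$. Then $V(\bar p)=-e$.

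Extend $X$ to a field with at least one singularity and only nondegenerate singularities. Move them into $U$ by a diffeomorphism that is the identity near $\bar p$. Multiply $X$ by a positive function, equal to $1$ near $\bar p$, so that $\|X\|>1$ outside $U\cup\{\bar p\}$. Choose a small ball $B$ about $\bar p$, disjoint from $U$, with $V(\overline B)\subset O$. Choose $\delta>0$ with $\|X\|>1+2\delta$ outside $B\cup U$.

Let $\tilde X$ be $C^1$-close to $X$, and put $\Omega=\{p\in B:\|\tilde X(p)\|<1+\delta\}$. This open set contains $\bar p$, and $\|\tilde X\|\ge1/2$ on it. At points of $\Omega$ the Newton direction lies in $O$, so no trial point is in $U$. An accepted point has $\|\tilde X\|<1+\delta$, and therefore lies in $\Omega$.
\end{proof}

On the Stiefel manifold of $N\times q$ matrices, consider the exponential, Cayley, polar and qf retractions, which are those used in \cite{BFF}. For each of them, the columns of $R_p(tw)$ lie in the span of the columns of $p$ and $w$. If $N>2q$, take for $O$ a small neighborhood of a pair for which this span has dimension $2q$. Take for $U$ the matrices whose first column is almost orthogonal to that span. Proposition~\ref{pr:fail} then applies. The case $q=1$ covers the exponential map and the normalization retraction on spheres of dimension at least two. Since polynomial fields are $C^1$-dense, Theorem~\ref{th:main} is false for all these retractions.

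\subsection{An exceptional field on the torus}

The words ``almost every $P$'' cannot be removed. On $\T^2$ let
$$
X(x)=(1+\sin x_1+\cos x_2,\ \sin x_2).
$$
The point $(0,\pi)$ is a singularity with invertible derivative. The second component of the Newton direction is $-\tan x_2$. Since $|\tan x_2|\le2|x_2|$ for $|x_2|<1$, this strip is invariant for all steps in $[0,1]$. On it the first component of $X$ exceeds $\cos1$.

\subsection{A retraction for deterministic backtracking}

The work in Theorem~\ref{th:main} comes from using retractions that were not designed for the purpose. If a dense curve is built into the retraction, an elementary argument suffices, even with exact halving.

Choose smooth fields $Y_1,\dots,Y_d$ such that $\{\sum c_iY_i(p):|c_i|\le1\}$ contains the ball of radius $1+\operatorname{diam}\m$ in each $T_p\m$. Choose $\omega\in\R^d$ such that the multiples of $\omega\log4$ are dense in $\T^d$. Define the retraction
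$$
R_pw=\exp_p\Big(\frac{w}{\sqrt{1+\|w\|^2}}+\sum_i\sin\big(\omega_i\log(1+\|w\|^2)\big)Y_i(p)\Big).
$$

\begin{proposition}
With this retraction and the trial steps $2^{-j}$, every infinite sequence generated by Algorithm~\ref{al:dn} for a smooth field satisfies $\varphi(p_k)\to\min\varphi$.
\end{proposition}
\begin{proof}
Suppose that $\bar\varphi=\lim\varphi(p_k)>\min\varphi$. The proof of Lemma~\ref{le:long} gives $\alpha_k\to0$ and $\|v_k\|\to\infty$. Along a subsequence, $p_k\to\bar p$, $v_k/\|v_k\|\to e$ and $\omega\log\|v_k\|^2\to\theta$ in $\T^d$. The $j$th trial point then tends to
$\exp_{\bar p}\big(e+\sum_i\sin(\theta_i-j\omega_i\log4)Y_i(\bar p)\big)$.
Every tail of this sequence of limits is dense in $\m$. So for some $j$ the limit satisfies $\varphi<(1-2\sigma2^{-j})\bar\varphi$. Then $\alpha_k\ge2^{-j}$ infinitely often, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
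\section{Conclusions}\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%
On the torus, and on the standard compact matrix manifolds with the Givens retraction, the damped Newton method with random backtracking finds a singularity of a generic field whenever one exists. Neither spurious minimizers of the merit function nor Powell's phenomenon prevent this. The long Newton directions that safeguards usually discard are what makes the method converge.

The result is qualitative. We prove no bound on the number of iterations before the quadratic phase, and the probability of a successful long step may be very small in high dimension. We have not proved Theorem~\ref{th:main} for exact halving, where the only randomness is in the initial point. Outside the torus we need polynomial fields, although only for the estimate \eqref{eq:sublevel}. For structured families that are not rich, such as the equations of a given mechanism, the proof applies to every member that satisfies the conclusions of Proposition~\ref{pr:generic}, but these must be verified separately.

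\end{document}
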